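# Gaussianized Robust-COMET: Finite-Sample Normality and Near-Efficiency at a Sample Size Set by the Convex Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns the estimation of a convexly structured $m\times m$ shape matrix from $N$ normalized complex elliptical samples. The Robust Covariance Matrix Estimation Technique (RCOMET) needs $N>m$, and is known to be Gaussian and efficient as $N\to\infty$ with $m$ fixed. We construct a randomized estimator whose law is within $\delta$, in total variation, of the Gaussian law centered at the true parameter with $1+\varepsilon$ times the Cramér-Rao covariance, provided that $N\ge CD\varepsilon^{-6}\log^9(mN/\delta)$. For any convex structure with $P$ affine parameters, one can take $D=\beta^2\min(m,P)$, where $\beta^2$ bounds the mean squared eigenvalue of the shape matrix. If the structure contains the identity and the condition number is at most $\chi$, one can take $D=\chi^{10}\nu$, where $\nu$ is an explicit variance parameter of the structure. For well-conditioned Toeplitz matrices, a polylogarithmic number of samples thus suffices for all $2m-2$ parameters jointly. Enforcing the convex constraint preserves the result when the true matrix is at relative distance at least $\varepsilon$ from the boundary. For banded and unstructured matrices, the linear dependence on the bandwidth or the dimension is necessary. The estimator is not claimed to be computationally practical.

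**Index Terms**—Structured shape matrix, elliptical distributions, covariance matching, Cramér-Rao bound, total variation, low sample support.

## I. INTRODUCTION

Adaptive array processing often has to learn a large covariance matrix from few snapshots, and prior structure is what makes this possible. For Gaussian data, the Covariance Matching Estimation Technique (COMET) [2] exploits structure through weighted least squares. Heavy-tailed data are commonly described by Complex Elliptically Symmetric distributions, which normalization reduces to the Complex Angular Elliptical (CAE) model [4]. For this model, a convex relaxation was given in [5] and majorization-minimization algorithms in [6]. Mériaux, Ren, El Korso, Breloy and Forster [1] introduced RCOMET, which matches the structure to Tyler's estimate [3]. Their main theorem states that, in fixed dimension,
$$\sqrt N(\widehat{\boldsymbol\mu}_{\rm RCOMET}-\boldsymbol\mu_{\rm e})\xrightarrow{\mathcal L}\mathcal N(\mathbf 0,\mathbf{CRB}_{\rm CAE}),\tag{1}$$
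where $\mathbf{CRB}_{\rm CAE}$ is the Cramér-Rao Bound (CRB). Limit theorems of this kind were later obtained for recursive versions [7] and for mismatched models [8]. At finite $N$, error bounds of optimal order are available for the unstructured Tyler estimate [9, 10], which does not exist for $N<m$.

Joint normality is more demanding. Even for real Gaussian data, the sample covariance approaches its normal approximation in total variation only when $N\gg m^3$ [11, 12]. Bresler and Harbuzova [13] showed that randomized processing overcomes this barrier for Gaussian samples with a sparse rank-one spike, in certain regimes with $N\ge m$. Butucea, Meister and Rohde [14] related Gaussian covariance models with a moderately growing number of parameters to Gaussian mean models.

In this paper, we replace the first stage of RCOMET and obtain a finite-sample version of (1). It holds in total variation, jointly for all parameters, with the CRB inflated by a factor $1+\varepsilon$. The required sample size is governed by the structure and can be far below both $m$ and $P$. The proof draws on martingale embeddings [15], completion of a quadratic variation as in [16], iterated bias correction [17], and iteration on shrinking analytic domains as in averaging theory [18]. Its main ingredient is a recursion that removes the unknown parameter from a random map while keeping its value at the true parameter Gaussian.

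Section II describes the model. Section III defines the estimator and states the results. Section IV treats Toeplitz and banded matrices, and Section V concludes. Proofs are in the appendices.

Throughout, $|A|$ is the spectral norm of a matrix and $[A]_0$ its traceless part. The symbol $\|\cdot\|$ denotes Euclidean norms (Frobenius for matrices) and operator norms between real Hilbert spaces, and $^*$ denotes the adjoint of such operators. We write $\mathbb E_pX=(\mathbb EX^p)^{1/p}$ and $\operatorname{avg}=\frac1n\sum_{i=1}^n$. The letters $C,c$ are positive absolute constants that may change from line to line. True values carry the subscript "e".

## II. PROBLEM SETUP

Let $m\ge2$, and let $u$ be uniform on the unit sphere of $\mathbb C^m$. The CAE law $\mathcal U(\mathbf R)$ is the law of $\mathbf R^{1/2}u/\|\mathbf R^{1/2}u\|$. Its density is proportional to $(\det\mathbf R)^{-1}(y^H\mathbf R^{-1}y)^{-m}$.

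Let $\mathscr S$ be a convex set of Hermitian positive definite matrices of trace $m$. Let $\boldsymbol\mu\mapsto\mathbf R(\boldsymbol\mu)$ be an affine bijection from $\mathbb R^P$, $P\ge1$, onto the affine hull of $\mathscr S$. We observe i.i.d. vectors $y_1,\dots,y_N\sim\mathcal U(\mathbf R_{\rm e})$, where $\mathbf R_{\rm e}=\mathbf R(\boldsymbol\mu_{\rm e})\in\mathscr S$.

Put $\kappa=(m+1)/m$ and $\dot{\mathbf R}_h=\sum_kh_k\partial_k\mathbf R$. At a positive definite point $\mathbf R$ of the affine hull, the single-sample CRB is given by [1, Appendix B]
$$h^T\mathbf{CRB}(\mathbf R)^{-1}h=\kappa^{-1}\big\|[\mathbf R^{-1/2}\dot{\mathbf R}_h\mathbf R^{-1/2}]_0\big\|^2,\tag{2}$$
and $\mathbf{CRB}_{\rm CAE}=\mathbf{CRB}(\mathbf R_{\rm e})$. The traceless matrices in (2) form a $P$-dimensional space $T(\mathbf R)$. For any orthonormal basis $E_1,\dots,E_P$ of this space, define
$$\nu(\mathbf R)=\max\Big(1,\Big|\sum_aE_a^2\Big|\Big).$$
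We have $\nu(\mathbf R)\le\min(m,P)$, because $|E_a|\le1$ and the squares of an orthonormal basis of all Hermitian matrices sum to $m\mathbf I$.

## III. G-RCOMET: A GAUSSIANIZED COVARIANCE MATCHING ESTIMATE

Fix $\varepsilon,\delta\in(0,1/2]$ and set
$$\ell=\log(mN/\delta),\quad\eta=c_0\varepsilon,\quad K=\lceil8\ell/\log(1/\eta)\rceil,\quad J=\lceil K^2/\eta\rceil .$$
The absolute constants $C_0,C_1,C_2$ below are fixed in the proofs, and $c_0$ is then taken small enough.

### A. Construction

*1) Pilot.* The first $\lceil\eta N\rceil$ samples give a positive definite matrix $\mathbf R_{\rm p}$ in the affine hull (Lemma 1). Let $T=T(\mathbf R_{\rm p})$, let $\Pi$ be the orthogonal projection onto $T$, and put $\Sigma_\theta=\mathbf I+\theta$. The other samples are multiplied by $\mathbf R_{\rm p}^{-1/2}$ and renormalized. Their law is then $\mathcal U(\Sigma_{\theta_{\rm e}})$ for a unique $\theta_{\rm e}\in T$.

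The map $\zeta(\boldsymbol\mu)=[\mathbf R_{\rm p}^{-1/2}\mathbf R(\boldsymbol\mu)\mathbf R_{\rm p}^{-1/2}]_0$ is an affine bijection onto $T$. With $\omega(A)=\operatorname{Tr}(\mathbf R_{\rm p}A)/m$, the trace constraint gives
$$\mathbf R_{\rm p}^{-1/2}\mathbf R(\boldsymbol\mu)\mathbf R_{\rm p}^{-1/2}=(1-\omega(\zeta))\mathbf I+\zeta .\tag{3}$$
Hence $\zeta(\boldsymbol\mu_{\rm e})=\theta_{\rm e}/(1+\omega(\theta_{\rm e}))$. By (2), the CRB on $\zeta$ is $\kappa(\mathcal J^*\mathcal J)^{-1}$ evaluated at $\theta_{\rm e}$, where
$$\mathcal J(\theta)A=(1+\omega(\theta))\big[\Sigma_\theta^{-1/2}(A+\omega(A)\theta)\Sigma_\theta^{-1/2}\big]_0,\qquad A\in T.$$

Below, each occurrence of $G$ is a fresh standard Gaussian vector of $T$. Each map of $\theta\in T$ is defined, and smooth, on the open set where $|\theta|<1$, its ingredients are defined, and the operators under roots or inverses are positive definite.

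*2) Pivots.* Take a batch of $n$ samples. Draw independent unitary Brownian motions $U_i(t)$ started at $\mathbf I$. They solve $dU=\mathrm i\,dY\,U-U\,dt/4$, where $Y$ is a Hermitian Brownian motion with $\operatorname{Var}\langle A,Y_t\rangle=t\|A\|^2/(2m)$. Put $z_i=\Sigma_\theta^{-1/2}y_i/\|\Sigma_\theta^{-1/2}y_i\|$ and $w_{it}=U_i(t)z_i$. Define an operator $M(\theta)$ from $T$ to $\mathcal H=L^2(\mathbb R_+,e^{-t}dt;\mathbb C^{mn})$ by
$$M(\theta)A=\sqrt{\tfrac{m+1}n}\Big((\mathbf I-w_{it}w_{it}^H)\Sigma_\theta^{1/2}A\Sigma_\theta^{1/2}w_{it}\Big)_{i,t}.\tag{4}$$
With $s^2=(1+C_0\eta)\kappa/n$, the *pivot* of the batch is the map $\xi$ given by
$$\begin{aligned}\xi^0(\theta)&=(m+1)\operatorname{avg}\Pi\big(\Sigma_\theta^{1/2}z_iz_i^H\Sigma_\theta^{1/2}\big)-\kappa\theta,\\ \xi(\theta)&=\xi^0(\theta)+\big(s^2\,\mathrm{id}-\tfrac\kappa nM^*M\big)^{1/2}G.\end{aligned}\tag{5}$$

*3) Recursion.* Consider a map $F$ with values in $T$, a number $L>0$, and pivots $\xi_1,\dots,\xi_J$ from fresh batches of equal size. Put
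$$\theta_j(\theta)=\theta+\frac1J\sum_{i\le j}\xi_i(\theta),\qquad A_j=F'\circ\theta_{j-1},\qquad v=\frac{(1+\eta)L^2s^2}J,$$
$$F_+=F+\frac1J\sum_{j=1}^JA_j\xi_j+\Big(v\,\mathrm{id}-\frac{s^2}{J^2}\sum_{j=1}^JA_jA_j^*\Big)^{1/2}G.\tag{6}$$
Start from
$$F_0(\theta)=\frac\theta{1+\omega(\theta)}+\sqrt{\frac\kappa N}\Big((1+\varepsilon)(\mathcal J^*\mathcal J)^{-1}-(1+\tfrac\varepsilon2)\,\mathrm{id}\Big)^{1/2}G.\tag{7}$$
For $0\le k<K$, let $F_{k+1}=(F_k)_+$, using $L_k=(1+C_2\eta)(C_1\eta)^k$ and the batch sizes
$$n_0=\lfloor(1-5\eta)N/J\rfloor,\qquad n_k=\lceil\eta N(2^{-k}+K^{-1})/J\rceil\quad(k\ge1).$$
Denote by $v_k$ the value of $v$ at step $k$.

*4) Matching.* Let $\tau^2=(1+\varepsilon/2)\kappa/N-\sum_kv_k$. Define $\widetilde{\boldsymbol\mu}$ by
$$\zeta(\widetilde{\boldsymbol\mu})=F_K(0)+\tau G,$$
where $F_K(0)$ is replaced by $0$ if it is undefined. The G-RCOMET estimate $\widehat{\boldsymbol\mu}$ minimizes the strictly convex criterion
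$$\min_{\alpha\in\mathbb R}\operatorname{Tr}\Big[\big((\mathbf R(\widetilde{\boldsymbol\mu})-\mathbf R(\boldsymbol\mu)-\alpha\mathbf R_{\rm p})\mathbf R_{\rm p}^{-1}\big)^2\Big]=\|\zeta(\widetilde{\boldsymbol\mu})-\zeta(\boldsymbol\mu)\|^2$$
over $\mathbf R(\boldsymbol\mu)$ in the closure of $\mathscr S$.

With high probability, each step (6) adds an independent Gaussian vector to the value at $\theta_{\rm e}$ and multiplies the bound on the derivative by $C_1\eta$. After $K$ steps, the observable $F_K(0)$ is therefore extremely close to the Gaussian, but unobservable, $F_K(\theta_{\rm e})$.

### B. Finite-sample normality and efficiency

**Theorem 1.** Assume one of the following.

(a) $\operatorname{Tr}(\mathbf R_{\rm e}^2)\le\beta^2m$, and $D=\beta^2\min(m,P)$.

(b) $\mathbf I\in\mathscr S$, the condition number of $\mathbf R_{\rm e}$ is at most a given $\chi$, and $D=\chi^{10}\nu(\mathbf I)$.

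There is an absolute constant $C$ such that, if
$$N\ge C\,D\,\varepsilon^{-6}\log^9(mN/\delta),\tag{8}$$
then
$$d_{\rm TV}\Big(\sqrt N(\widetilde{\boldsymbol\mu}-\boldsymbol\mu_{\rm e}),\ \mathcal N\big(\mathbf 0,(1+\varepsilon)\mathbf{CRB}_{\rm CAE}\big)\Big)\le\delta.\tag{9}$$
The same bound holds for $\widehat{\boldsymbol\mu}$ if $\mathscr S$ contains every $\mathbf R$ of its affine hull such that $(1-\varepsilon)\mathbf R_{\rm e}\preceq\mathbf R\preceq(1+\varepsilon)\mathbf R_{\rm e}$.

*Proof:* See Appendix E. ∎

*Remark:* The last condition always holds for linear structures, that is, when $\mathscr S$ consists of all positive definite matrices of its affine hull. Case (a) always applies with $\beta^2=m$. For fixed $m$ and $\mathbf R_{\rm e}$ in the relative interior of $\mathscr S$, the choice $\varepsilon=N^{-1/7}$, $\delta=1/N$ therefore yields (1) for G-RCOMET, with convergence in total variation. We do not assert (9) for the original RCOMET estimate.

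A variant has an observable covariance. It gives chi-square confidence ellipsoids whose level is exact up to $\delta$.

**Theorem 2.** Assume (a) or (b), together with (8). Let $\check{\boldsymbol\mu}$ be constructed like $\widetilde{\boldsymbol\mu}$, but without the second term of (7), and let $\widehat{\mathbf C}=(1+\varepsilon/2)\mathbf{CRB}(\mathbf R_{\rm p})$. Then
$$d_{\rm TV}\big(\sqrt N\,\widehat{\mathbf C}^{-1/2}(\check{\boldsymbol\mu}-\boldsymbol\mu_{\rm e}),\ \mathcal N(\mathbf 0,\mathbf I_P)\big)\le\delta,$$
and $\mathbf{CRB}_{\rm CAE}\preceq\widehat{\mathbf C}\preceq(1+\varepsilon)\mathbf{CRB}_{\rm CAE}$ with probability at least $1-\delta$.

*Proof:* See Appendix E. ∎

The next result limits what any estimator can achieve.

**Theorem 3.** Let $k\le m$ be even. Suppose that $\mathscr S$ contains all matrices $\mathbf I+\Theta$ with $\Theta$ Hermitian, traceless, supported on the leading $k\times k$ block, and $|\Theta|\le1/2$. If a possibly randomized estimator satisfies (9) at all these matrices, with $\varepsilon,\delta\le1/2$, then $N\ge ck$.

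*Proof:* See Appendix F. ∎

### C. Intermediate results

Theorems 1 and 2 rest on three lemmas. In case (b), put $\beta^2=\chi$. Then $\operatorname{Tr}(\mathbf R_{\rm e}^2)\le\beta^2m$ and $\beta\ge1$ in both cases. Set $r=\eta/\beta$ and $\lambda=C_3\ell^2$, with $C_3$ large. The constant in (8) is chosen last.

**Lemma 1.** Under (8), there is a pilot such that, with probability at least $1-Ce^{-\ell}$,
$$|\theta_{\rm e}|\le r/2,\qquad\|\mathbf R_{\rm p}\|\le2\beta\sqrt m,\qquad\beta^2\nu(\mathbf R_{\rm p})\le CD.$$

*Proof:* See Appendix B. ∎

We now condition on such a pilot and write $\nu=\nu(\mathbf R_{\rm p})$.

For a power series $f(x)=\sum_\alpha f_\alpha x^\alpha$ on a cube $[-1,1]^d$, with $d$ arbitrary, put $\|f\|_{\rm w}=\sum_\alpha\|f_\alpha\|$. The same convention applies to any other norm on the coefficients, for instance $|f|_{\rm w}$. These norms dominate the supremum norm and are submultiplicative. A *cell of radius $\rho$* is a $T$-valued series $\varphi$ with $|\varphi-\theta_{\rm e}|_{\rm w}\le\rho$.

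A random map $F$ is *$(L,\rho,p)$-regular* if the following holds for each deterministic cell $\varphi$ of radius $\rho$: with probability at least $1-p$, $F$ is defined on the image of $\varphi$ and $\|F'\circ\varphi\|_{\rm w}\le L$. The exceptional event may depend on the cell, so no union bound over $T$ is needed.

**Lemma 2.** Let $\nu\lambda^3/(\eta r)^2\le n\le N$.

(i) There is a $\mathcal N(0,s^2\mathrm{id})$ vector, depending only on the batch and its auxiliary variables, that equals $\xi(\theta_{\rm e})$ with probability at least $1-Ce^{-\lambda}$.

(ii) For each cell $\varphi$ of radius $r$, with probability at least $1-Ce^{-\lambda}$, the pivot is defined on the image of $\varphi$ and
$$|\xi\circ\varphi+\varphi-\theta_{\rm e}|_{\rm w}\le r/2,\qquad\|\xi'\circ\varphi+\mathrm{id}\|_{\rm w}\le C\eta.$$

*Proof:* See Appendix C. ∎

**Lemma 3.** Let $n$ be as in Lemma 2, and let $r/2\le\rho\le r-r/(2K)$. If $F$ is $(L,\rho+r/(2K),p)$-regular, then $F_+$ is $(C_1\eta L,\rho,p')$-regular, with $p'=CJ(p+e^{-\lambda})$. Moreover, there is a $\mathcal N(0,v\,\mathrm{id})$ vector, independent of all variables used before this step, that equals $F_+(\theta_{\rm e})-F(\theta_{\rm e})$ with probability at least $1-p'$.

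*Proof:* See Appendix D. ∎

## IV. APPLICATIONS

### A. Toeplitz structure

Let $\mathscr S$ be the set of Hermitian positive definite Toeplitz matrices of trace $m$, so that $P=2m-2$. Let $S_k$ have ones on its $k$-th superdiagonal and zeros elsewhere. An orthonormal basis of $T(\mathbf I)$ is
$$\frac{S_k+S_k^T}{\sqrt{2(m-k)}},\qquad\frac{\mathrm i(S_k-S_k^T)}{\sqrt{2(m-k)}},\qquad1\le k<m.$$
The two squares at lag $k$ sum to $(S_kS_k^T+S_k^TS_k)/(m-k)$. Hence $\nu(\mathbf I)\le2(1+\log m)$. For condition number at most $\chi$, G-RCOMET therefore satisfies (9) when
$$N\ge C\chi^{10}\varepsilon^{-6}\log^{10}(mN/\delta).$$
In particular, if $\chi$ is bounded and $N/\log^{10}m\to\infty$, both $\varepsilon$ and $\delta$ can tend to zero. RCOMET is undefined throughout the range $N<m$.

### B. Banded and unstructured matrices

Suppose that the only structural constraint is $\mathbf R_{ij}=0$ for $|i-j|>b$, where $1\le b\le m-1$. The entrywise basis gives $\nu(\mathbf I)\le2b+1$. For condition number at most $3$, Theorem 1 thus applies when $N\ge Cb\,\varepsilon^{-6}\log^9(mN/\delta)$. Theorem 3, with $k\in\{b,b+1\}$ even, shows that $N\ge cb$ is necessary. For fixed $\varepsilon$, the sample size is therefore optimal up to the logarithmic factor. The unstructured case is $b=m-1$.

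## V. CONCLUSION

Up to a factor $1+\varepsilon$ in the covariance, the limit law of RCOMET can be reached in total variation at the finite sample size (8). That size is polylogarithmic in the dimension for well-conditioned Toeplitz matrices. The exponents of $\varepsilon$, $\chi$ and the logarithm have not been optimized. The estimator uses derivatives of order up to $K$ and, in some cases, a minimum distance pilot. Finding a fast estimator with the same guarantee remains open.

## APPENDIX A
## AUXILIARY ESTIMATES

In this appendix, $T=T(\mathbf R)$ and $\nu=\nu(\mathbf R)$ for an arbitrary $\mathbf R$, and $\Gamma$ is a standard Gaussian vector of $T$. An event is called *likely* if its probability is at least $1-Ce^{-\lambda}$. By Markov's inequality, $X\le e\,\mathbb E_\lambda X$ is likely. We use four standard facts.

* **(F1)** (Noncommutative Khintchine inequality [21].) A $d_1\times d_2$ matrix series $X$ with independent Gaussian or sign coefficients satisfies $\mathbb E_p|X|\le C\sqrt p\max(|\mathbb EXX^H|,|\mathbb EX^HX|)^{1/2}$ for $p\ge2+\log(d_1+d_2)$. In particular, $\mathbb E_\lambda|\Gamma|\le C\sqrt{\nu\lambda}$.
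* **(F2)** [22] Let $q$ be a seminorm on $T$ and $p\ge1$. If $\mathbb P(q(\Gamma)\le a)\ge1/2$, then $\mathbb E_pq(\Gamma)\le C\sqrt p\,a$. A centered Gaussian $\gamma$ with covariance at most $\mathrm{id}$ satisfies $\mathbb E_pq(\gamma)\le\mathbb E_pq(\Gamma)$.
* **(F3)** [22] A centered Lipschitz function on the unit sphere satisfies $\mathbb E_p|g(u)|\le C\sqrt{p/m}\operatorname{Lip}(g)$ for $p\ge1$.
* **(F4)** [22] Centered i.i.d. Euclidean vectors satisfy $\mathbb E_p\|\operatorname{avg}X_i\|\le C\sqrt{p/n}\,\mathbb E_p\|X_1\|$ for $p\ge2$.

*1) Completing a martingale.* Let $X$ be the terminal value of a martingale in $T$ started at $0$. Suppose that it is either continuous or a finite sum of conditionally Gaussian increments. Let $V$ be its total predictable quadratic variation. If $V\preceq v\,\mathrm{id}$, then
$$X+(v\,\mathrm{id}-V)^{1/2}G\sim\mathcal N(0,v\,\mathrm{id}).\tag{10}$$
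Indeed, $\exp(\mathrm i\langle a,X_t\rangle+\langle a,V_ta\rangle/2)$ is a bounded martingale, so the characteristic function of (10) is $e^{-v\|a\|^2/2}$. For a continuous martingale without this bound, stop when $\|V_t\|$ reaches $v$. This gives a $\mathcal N(0,v\,\mathrm{id})$ vector that equals (10) on $\{\|V\|<v\}$.

*2) Differentiating a completion.* Let $H\mapsto\mathcal D_H$ be a linear map from $T$ to operators between Hilbert spaces. Let $[\![\mathcal D]\!]$ be the supremum of
$$\mathbb E_\lambda\|H\mapsto\mathcal D_H\gamma\|\quad\text{and}\quad\mathbb E_\lambda\|H\mapsto\mathcal D_H^*\gamma\|$$
over centered Gaussian vectors $\gamma$ with covariance at most $\mathrm{id}$. This norm is invariant under adjoints. For fixed operators $X,Y,Z$, the map $H\mapsto X\mathcal D_{ZH}Y$ has norm at most $\|X\|\|Y\|\|Z\|[\![\mathcal D]\!]$.

When the operators $\mathcal D_H$ have domain $T$,
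$$[\![\mathcal D]\!]\le C\sqrt\lambda\big(\mathbb E\|\mathcal D_\Gamma\|+\mathbb E\|H\mapsto\mathcal D_H\Gamma\|\big).\tag{11}$$
For $\mathcal D_H\gamma$, this is (F2). For $\mathcal D_H^*\gamma$, apply (F1) to the $P\times P$ Gaussian matrix $(H,A)\mapsto\langle\gamma,\mathcal D_HA\rangle$. Its two variance parameters are at most $\sup_{\|H\|=1}\mathbb E\|\mathcal D_H\Gamma\|^2$ and $\sup_{\|A\|=1}\mathbb E\|\mathcal D_\Gamma A\|^2$, and (F2) bounds these.

Let $Q(\theta)$ be a deterministic smooth family of operators on $T$, and let $f(x)=\sum_af_ax^a$. Differentiating each power, expanding along a cell and using Minkowski's inequality gives
$$\mathbb E_\lambda\big\|(f(Q)G)'\circ\varphi\big\|_{\rm w}\le[\![Q'\circ\varphi]\!]_{\rm w}\sum_aa|f_a|\,\|Q\circ\varphi\|_{\rm w}^{a-1}.\tag{12}$$
If $f(x)=\sqrt{1-x}$ and $\|Q\circ\varphi\|_{\rm w}\le1/(1+\eta)$, the sum is at most $\eta^{-1/2}$, and $\|f(Q)\circ\varphi\|_{\rm w}\le2$. If $Q=AA^*$ or $Q=A^*A$, then $[\![Q'\circ\varphi]\!]_{\rm w}\le2\|A\circ\varphi\|_{\rm w}[\![A'\circ\varphi]\!]_{\rm w}$.

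*3) Sample operators.* Let $u_1,\dots,u_n$ be independent and uniform, with $\nu\lambda^3\le n\le N$. For $x\in\mathbb C^m$, let $\mathcal K_x:T\to\mathbb C^m$ be the map $A\mapsto Ax$. If $g\sim\mathbb{CN}(0,\mathbf I)$ and $|B|\le1$, the variance parameters of $\mathcal K_{Bg}$ are at most $1$ and $\nu$. Since $g=\|g\|u$ with independent factors, (F1) gives
$$\mathbb E_{2\lambda}\|\mathcal K_{Bu}\|\le C\sqrt{\nu\lambda/m}.\tag{13}$$

Let $X_i$ be independent positive semidefinite operators on $T$ with $\|\mathbb EX_i\|\le2$ and $\mathbb E_\lambda\|X_i\|\le C\nu\lambda$. Then
$$\Delta:=\mathbb E_\lambda\|\operatorname{avg}(X_i-\mathbb EX_i)\|\le C\lambda\sqrt{\nu/n}.\tag{14}$$
This is Rudelson's argument [23]. Symmetrize, apply (F1), and use $\sum X_i^2\preceq\max_i\|X_i\|\sum X_i$ together with $n^{1/\lambda}\le e$. The result is $\Delta\le C\lambda\sqrt{\nu/n}\,(2+\Delta)^{1/2}$, which implies (14).

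Let the matrices $B_{it}$ be independent of $(u_i)$, with $|B_{it}|\le1$. Conditioning on them, (13) and (14) give
$$\mathbb E_{2\lambda}\Big\|A\mapsto\sqrt{\tfrac{m+1}n}\,(AB_{it}u_i)_{i,t}\Big\|_{T\to\mathcal H}\le C.\tag{15}$$

*4) Martingale embedding.* Fix $\Sigma\succ0$ and put $a_i=(m+1)\Pi(\Sigma^{1/2}u_iu_i^H\Sigma^{1/2})$. Let $w_t=U(t)u$ and $\mathsf P_t=w_tw_t^H$. Itô's formula gives
$$d\mathsf P=\mathrm i[dY,\mathsf P]-\tfrac12(\mathsf P-\mathbf I/m)\,dt.$$
For Hermitian $X$, the quadratic variation of $\langle X,\mathsf P_t\rangle$ has rate $\|(\mathbf I-\mathsf P_t)Xw_t\|^2/m$.

The process $\mathsf P$ is a stationary Brownian motion on projective space, so it is reversible. Therefore $e^{t/2}(\mathsf P_{-t}-\mathbf I/m)$, $t\in[-\infty,0]$, is a bounded continuous martingale running from $0$ to $uu^H-\mathbf I/m$. Summing over $i$ shows that $\operatorname{avg}a_i-\kappa\Pi\Sigma$ is the terminal value of a continuous martingale with
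$$V=\tfrac\kappa nM^*M,\tag{16}$$
where $M$ is given by (4) with $\Sigma$ in place of $\Sigma_\theta$ and $z_i=u_i$.

By (15), the event $\|V\|<v:=C|\Sigma|^2/n$ is likely. On it, (10) writes the terminal value as the difference of a Gaussian vector and a conditionally Gaussian vector, each with covariance at most $v\,\mathrm{id}$. By (F1) and (F2), it is therefore likely that
$$|\operatorname{avg}a_i-\kappa\Pi\Sigma|\le C|\Sigma|\sqrt{\nu\lambda/n}.\tag{17}$$

*5) Scalar weights.* For Hermitian $X,Y$,
$$\operatorname{Cov}(u^HXu,u^HYu)=\frac{\langle[X]_0,[Y]_0\rangle}{m(m+1)}.\tag{18}$$
Moreover, (13) gives $\mathbb E_{2\lambda}\|a_1\|\le C|\Sigma|\sqrt{m\nu\lambda}$. For a centered Lipschitz function $g$, it follows from (F3), (F4) and (18) that
$$\begin{aligned}\mathbb E_\lambda\|\operatorname{avg}a_ig(u_i)-\mathbb Ea_1g(u_1)\|&\le C|\Sigma|\operatorname{Lip}(g)\sqrt{\nu\lambda^3/n},\\ \|\mathbb Ea_1g(u_1)\|&\le2|\Sigma|\,\mathbb E_2|g(u)|.\end{aligned}\tag{19}$$

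## APPENDIX B
## PROOF OF LEMMA 1

Let $n=\lceil\eta N\rceil$. Let $\varrho(\mathbf R,\mathbf R')$ be the ratio of the extreme eigenvalues of $\mathbf R^{-1}\mathbf R'$. We first obtain
$$\varrho(\mathbf R_{\rm p},\mathbf R_{\rm e})\le1+r/2.\tag{20}$$

*Case (a).* We use Yatracos's minimum distance method [19]. Consider the two classes of sets
$$\{y:|a^Hy|^2>|b^Hy|^2\},\qquad\{y:y^H\operatorname{adj}\mathbf R(\boldsymbol\mu)\,y>t\,y^H\operatorname{adj}\mathbf R(\boldsymbol\mu')\,y\},$$
indexed by $(a,b)$ and by $(\boldsymbol\mu,\boldsymbol\mu',t)$. A class defined by one polynomial inequality of degree $d$ in $k$ real parameters has Vapnik-Chervonenkis (VC) dimension at most $Ck\log(2d)$ [20]. The two dimensions are thus at most $Cm$ and $CP\log(2m)$. Use the class with the smaller bound.

Both classes separate $\mathcal U(\mathbf R)$ from $\mathcal U(\mathbf R')$ by at least $(\varrho-1)/(2\varrho+2)$. For the first class, choose coordinates in which $\mathbf R=\mathbf I$ and $\mathbf R'$ is diagonal. Comparing the moduli of the two extreme coordinates gives an event with probabilities $1/2$ and $\varrho/(1+\varrho)$. The second class contains the set where one density exceeds the other, so it realizes the total variation distance.

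Choose $\mathbf R_{\rm p}$ in a countable dense subset of $\mathscr S$ so as to minimize, within $1/n$, the largest difference between model and empirical probabilities over the class. By the VC inequality [19], with probability at least $1-e^{-\ell}$,
$$\frac{\varrho-1}{\varrho+1}\le C\sqrt{\min(m,P)\,\ell/n}.$$
This gives (20) when $n\ge C\min(m,P)\ell/r^2$, which follows from (8).

*Case (b).* Let $C_4$ be large. If $m\le C_4\chi^9/\eta^2$, the last condition on $n$ again follows from (8), and we use the same pilot.

Otherwise, apply Appendix A with $T=T(\mathbf I)$ and $\Sigma=\mathbf R_{\rm e}$. Take $\mathbf R_{\rm p}=\mathbf I+m\operatorname{avg}\Pi(y_iy_i^H)$, replaced by $\mathbf I$ if it is not positive definite. Put $q=u^H\mathbf R_{\rm e}u\ge1/\chi$ and $f=1/q-1$. Then
$$m\Pi(y_iy_i^H)=\kappa^{-1}a_i(1+f(u_i)),\qquad0\le\mathbb Ef=\mathbb E\frac{(q-1)^2}q\le\frac{\chi^2}m.$$
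The gradient of $f$ is bounded by $2\|\mathbf R_{\rm e}u\|/q^2\le2\chi^2$. Since $\mathbf R_{\rm e}=\mathbf I+\Pi\mathbf R_{\rm e}$, it is likely, by (17), (19) and (F3), that
$$|\mathbf R_{\rm p}-\mathbf R_{\rm e}|\le C\chi^3\big(\sqrt{\nu(\mathbf I)\lambda^3/n}+m^{-1/2}\big)\le r/(8\chi).$$
On this event no replacement occurs, and (20) holds.

*Consequences.* The eigenvalues of $\Sigma_{\theta_{\rm e}}$ average to $1$, so (20) gives $|\theta_{\rm e}|\le r/2$. The matrices $\mathbf R_{\rm p}$ and $\mathbf R_{\rm e}$ have equal traces, so $\mathbf R_{\rm p}\preceq2\mathbf R_{\rm e}$ and $\|\mathbf R_{\rm p}\|\le2\beta\sqrt m$. In case (a), the third claim follows from $\nu\le\min(m,P)$.

In case (b), let $\Gamma$ be standard on $T(\mathbf R_{\rm p})$. Then $X=\mathbf R_{\rm p}^{1/2}\Gamma\mathbf R_{\rm p}^{1/2}$ is Gaussian on $T(\mathbf I)\oplus\mathbb R\mathbf I$, with covariance at most $|\mathbf R_{\rm p}|^2\mathrm{id}$. Hence
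$$|\mathbb E\Gamma^2|\le|\mathbf R_{\rm p}^{-1}|^2|\mathbb EX^2|\le2|\mathbf R_{\rm p}^{-1}|^2|\mathbf R_{\rm p}|^2\nu(\mathbf I)\le8\chi^2\nu(\mathbf I),$$
which proves the third claim.

## APPENDIX C
## PROOF OF LEMMA 2

The vectors $u_i=z_i(\theta_{\rm e})$ are independent and uniform. We have
$$z_i=q_i^{-1/2}Bu_i,\qquad B=\Sigma_\theta^{-1/2}\Sigma_{\theta_{\rm e}}^{1/2},\qquad q_i=\|Bu_i\|^2.$$
With $a_i$ defined from $\Sigma=\Sigma_{\theta_{\rm e}}$, this gives $\xi^0(\theta)=\operatorname{avg}(a_i/q_i)-\kappa\theta$. Fix a cell $\varphi$ of radius $r$, so that $|\varphi|_{\rm w}\le2r$.

*1) Expansion.* Expand all powers of $\Sigma_\theta$, $\Sigma_{\theta_{\rm e}}$ and $q_i$ in binomial series. Apart from its normalizing factor, each component of (4) becomes a sum of multiples of monomials
$$(u_i^HW_1u_i)\cdots(u_i^HW_ku_i)\,W_0u_i.$$
Here the $W_j$ are words in $\theta,\theta_{\rm e},U_i(t),U_i(t)^H$ and $A$, and the letter $A$ occurs exactly once. The *degree* of a monomial is its number of letters $\theta$ and $\theta_{\rm e}$.

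If these two letters have norm at most $x$, then $B$ is majorized by $(1-x)^{-1}$ and $q_i-1$ by $(1-x)^{-2}-1$. The scalar majorant series therefore converge at $x=1/4$, and they do not depend on $m$.

Now substitute $\theta=\sum_\alpha\varphi_\alpha x^\alpha$. Let $W$ be the part of the word lying to the right of $A$. A monomial is bounded by $\|AWu_i\|$ times the spectral norms of the remaining letters. Since $W$ is independent of $(u_i)$, (15) applies to each monomial. Summing by Minkowski's inequality,
$$\mathbb E_\lambda\|M\circ\varphi-M_0\|_{\rm w}\le Cr,$$
where $M_0$ is the part of degree zero. By (18), $\mathbb EM_0^*M_0=\mathrm{id}$. By (13) and (14), $\mathbb E_\lambda\|M_0^*M_0-\mathrm{id}\|\le C\eta$. We can thus fix $C_0$ so that it is likely that
$$\|M\circ\varphi\|_{\rm w}^2\le\frac{1+C_0\eta}{1+\eta}.\tag{21}$$
On this event, $\xi$ is defined on the image of $\varphi$. For the constant cell $\theta_{\rm e}$, (21), (16) and (10) prove (i).

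*2) The completion term.* Each monomial of $(\partial_HM)A$ contains $H$ once and $A$ once. Freeze either one at an independent $\Gamma$, and apply the preceding argument to the other. By (11),
$$\mathbb E_\lambda[\![M'\circ\varphi]\!]_{\rm w}\le C\sqrt\lambda\,\mathbb E|\Gamma|\le C\lambda\sqrt\nu.$$
Let $\xi^1=\xi-\xi^0$. Condition on $M$, and use (12) for the derivative and (F2) for each coefficient of the value. It is likely that
$$\|(\xi^1)'\circ\varphi\|_{\rm w}\le C\lambda\sqrt{\frac\nu{n\eta}}\le C\eta,\qquad|\xi^1\circ\varphi|_{\rm w}\le C\sqrt{\frac{\nu\lambda}n}\le C\eta r.\tag{22}$$

*3) The derivative of $\xi^0$.* With $b_i=\Sigma_{\theta_{\rm e}}^{1/2}u_i$,
$$\langle A,\partial_H\xi^0+\kappa H\rangle=(m+1)\operatorname{avg}q_i^{-2}(b_i^HAb_i)(b_i^H\Sigma_\theta^{-1}H\Sigma_\theta^{-1}b_i).$$
Each monomial is bounded by $(m+1)\operatorname{avg}\|AWu_i\|\|HW'u_i\|$ times the norms of the remaining letters. By the Cauchy-Schwarz inequality and (15), the terms of positive degree contribute at most $Cr$ to $\mathbb E_\lambda\|\cdot\|_{\rm w}$.

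The term of degree zero is $(m+1)\operatorname{avg}(u_i^HAu_i)(u_i^HHu_i)$. Its mean is $\langle A,H\rangle/m$ by (18), and its deviation is at most $C\eta$ by (14). Since $1/m-\kappa=-1$, it is likely that $\|(\xi^0)'\circ\varphi+\mathrm{id}\|_{\rm w}\le C\eta$. With (22), this proves the second bound of (ii).

*4) The value of $\xi^0$.* Put $\psi=\varphi-\theta_{\rm e}$. Along the cell, $1/q_i=1+u_i^H\psi u_i+f(u_i)$, where $f$ collects the monomials of degree at least two. The majorant series gives
$$\sum_\alpha\big(\sup|f_\alpha|+\operatorname{Lip}(f_\alpha)\big)\le Cr^2.$$
Let $g(u)=u^H\psi u+f(u)-\mathbb Ef$. Its coefficients are centered because $\psi$ is traceless, and $\sum_\alpha\operatorname{Lip}(g_\alpha)\le Cr$. We have
$$\begin{aligned}\xi^0\circ\varphi+\psi={}&\xi^0(\theta_{\rm e})+(\mathbb Ef)\big(\xi^0(\theta_{\rm e})+\kappa\theta_{\rm e}\big)\\&+\big[\operatorname{avg}a_ig(u_i)-\mathbb Ea_1g(u_1)\big]+\big[\mathbb Ea_1g(u_1)-\psi/m\big].\end{aligned}$$
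By (17), it is likely that the first two terms are at most $C\eta r$ in $|\cdot|_{\rm w}$. By (19), applied to each coefficient, the same holds for the third term in the larger norm $\|\cdot\|_{\rm w}$.

In the last term, $f-\mathbb Ef$ contributes at most $Cr^2$ by (19). By (18), the remainder is
$$\Pi\big(\Sigma_{\theta_{\rm e}}^{1/2}\psi\Sigma_{\theta_{\rm e}}^{1/2}-\psi\big)/m,$$
whose norm $\|\cdot\|_{\rm w}$ is also at most $Cr^2$. Together with (22), this gives $|\xi\circ\varphi+\psi|_{\rm w}\le C\eta r\le r/2$.

## APPENDIX D
## PROOF OF LEMMA 3

Fix a cell $\varphi$ of radius $\rho$. Condition on the pivots, and assume that they all satisfy Lemma 2(ii). This excludes probability at most $CJe^{-\lambda}$. Since $F$ is independent of the pivots, its regularity applies to cells built from them.

Put $\varphi_j=\theta_j\circ\varphi$ and $Z_j=\theta_j'\circ\varphi$. Lemma 2(ii) gives
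$$|\varphi_j-\theta_{\rm e}|_{\rm w}\le(1-\tfrac jJ)\rho+\tfrac jJ\cdot\tfrac r2\le\rho,\qquad|\xi_j\circ\varphi|_{\rm w}\le2r,$$
$$\|Z_j\|_{\rm w}\le1,\qquad\|Z_j-Z_{j-1}\|_{\rm w}\le2/J,\qquad\|Z_J\|_{\rm w}\le C\eta.$$

*1) The first two terms of (6).* With a new variable $t$, the series $\varphi_{j-1}+t\,(\xi_j\circ\varphi)/(4K)$ is a cell of radius $\rho+r/(2K)$. It equals $\varphi_j$ at $t=h:=4K/J\le1$. Outside an event of probability $Jp$, the norm of $F'$ along each of these $J$ cells is at most $L$.

Write $\mathcal A_j=F'\circ\varphi_j$ and
$$\mathcal E_j=\mathcal A_j-\mathcal A_{j-1}-(F''\circ\varphi_{j-1})[(\xi_j\circ\varphi)/J,\,\cdot\,].$$
Expanding in $t$ gives
$$\|\mathcal A_j\|_{\rm w}\le L,\qquad\|\mathcal A_j-\mathcal A_{j-1}\|_{\rm w}\le Lh,\qquad\|\mathcal E_j\|_{\rm w}\le Lh^2.$$
By the chain rule and telescoping, the derivative of $F+J^{-1}\sum_jA_j\xi_j$ along $\varphi$ equals
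$$\mathcal A_JZ_J-\sum_{j=1}^J\big[(\mathcal A_j-\mathcal A_{j-1})(Z_j-Z_{j-1})+\mathcal E_jZ_{j-1}\big].$$
Its norm is at most $L(C\eta+2h+Jh^2)\le C\eta L$, because $J\ge K^2/\eta$.

*2) The completion term.* Let $q_j(H)=\|(F''\circ\varphi_{j-1})[H,\cdot]\|_{\rm w}$. For an independent $\Gamma$, apply regularity to the cell $\varphi_{j-1}+t\,r\Gamma/(2K|\Gamma|)$ and extract the coefficient of $t$. This gives $q_j(\Gamma)\le2KL|\Gamma|/r$ with joint probability at least $1-p$.

By Fubini's theorem and Markov's inequality, this bound has $\Gamma$-probability at least $3/4$, except for a set of $F$ of probability at most $4p$. Also $|\Gamma|\le C\sqrt{\nu\lambda}$ with probability at least $3/4$. The subspace on which $q_j$ is finite then has positive measure, so it is all of $T$. By (F2),
$$\mathbb E_\Gamma\,q_j(\Gamma)\le CKL\sqrt{\nu\lambda}/r.$$
The coefficients of $F''\circ\varphi_{j-1}$ are symmetric bilinear maps, so the two expectations in (11) coincide. Summing (11) over the coefficients and using $\|Z_{j-1}\|_{\rm w}\le1$ gives
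$$[\![A_j'\circ\varphi]\!]_{\rm w}\le CKL\lambda\sqrt\nu/r.$$

The last term of (6) is $\sqrt v\,(\mathrm{id}-Q)^{1/2}G$, where $Q=\sum_jA_jA_j^*/(J(1+\eta)L^2)$. We have $\|Q\circ\varphi\|_{\rm w}\le1/(1+\eta)$, so this term is defined on the image of $\varphi$. By (12), it is likely that its derivative along $\varphi$ has norm at most
$$C\sqrt{v/\eta}\;K\lambda\sqrt\nu/r\le CLs\lambda\sqrt\nu/r\le C\eta L.$$
This proves regularity and fixes $C_1$. The excluded probabilities sum to at most $CJ(p+e^{-\lambda})$.

*3) The law at $\theta_{\rm e}$.* In the two sums of (6), replace each factor $\xi_j(\theta_{\rm e})$ by the Gaussian vector of Lemma 2(i). Replace $A_j(\theta_{\rm e})$ by $0$ whenever it is undefined or has norm greater than $L$. By the preceding argument for the constant cell, these replacements change nothing outside an event of probability $CJ(p+e^{-\lambda})$.

The operator $A_j(\theta_{\rm e})$ depends only on $F$ and the first $j-1$ pivots. The modified sum is therefore a martingale with conditionally Gaussian increments, and its quadratic variation is at most $(L^2s^2/J)\,\mathrm{id}\preceq v\,\mathrm{id}$. Applying (10) conditionally on all earlier variables proves the last claim.

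## APPENDIX E
## PROOF OF THEOREMS 1 AND 2

Condition on a pilot satisfying Lemma 1.

*1) Sample sizes.* We have $K\le9\ell$ and $J\le2K^2/\eta$. By (8), $KJ\le\eta N$. The pilot and the steps $k\ge1$ therefore use at most $5\eta N$ samples, while $(1-6\eta)N\le Jn_0\le(1-5\eta)N$. Every batch satisfies
$$n_k\ge\frac{\eta^2N}{2K^3}\ge\frac{\nu\lambda^3}{(\eta r)^2},$$
because (8) and Lemma 1 give $N\ge C\beta^2\nu\ell^9/\eta^6$.

*2) Regularity of $F_0$.* We have $|\omega(A)|\le|A|$ and $|\omega(A)|\le2\beta\|A\|/\sqrt m$, while $\|X\|\le\sqrt m\,|X|$ for every matrix. Consider a cell of radius $r=\eta/\beta$. Along it, the derivative of the first term of (7),
$$H\mapsto\frac H{1+\omega(\theta)}-\frac{\omega(H)\,\theta}{(1+\omega(\theta))^2},$$
is within $C\eta$ of $\mathrm{id}$ in $\|\cdot\|_{\rm w}$. In the same way, $\mathcal J\circ\varphi$ is within $C\eta$ of the inclusion of $T$ into the Hermitian matrices. Thus $Q=\mathrm{id}-\mathcal J^*\mathcal J$ satisfies
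$$\|Q\circ\varphi\|_{\rm w}\le C\eta\le\varepsilon/8.\tag{23}$$

In a monomial of $(\partial_H\mathcal J)A$, each of $H$ and $A$ occurs once, either as a matrix factor or inside $\omega$. Its Frobenius norm is therefore at most $2\beta\min(|H|\|A\|,\|H\||A|)$ times the spectral norms of the other letters. By (11), $[\![Q'\circ\varphi]\!]_{\rm w}\le C\beta\lambda\sqrt\nu$.

The second term of (7) is $\sqrt{\kappa/N}f(Q)G$, with
$$f(x)=\Big(\frac{\varepsilon/2+(1+\varepsilon/2)x}{1-x}\Big)^{1/2}.$$
This function is holomorphic and bounded by $C\sqrt\varepsilon$ on $|x|\le\varepsilon/4$. By Cauchy's estimates and (23), the sum in (12) is at most $C/\sqrt\varepsilon$. It is thus likely that the derivative of this term is at most $C\beta\lambda\sqrt{\nu/(\varepsilon N)}\le C\eta$. Hence $F_0$ is $(1+C_2\eta,r,Ce^{-\lambda})$-regular for a suitable $C_2$, with or without its second term.

*3) Iteration.* By Lemma 3, $F_k$ is $(L_k,\,r-kr/(2K),\,p_k)$-regular, with $p_k\le(CJ)^{k+1}e^{-\lambda}$. Since $K\log(CJ)\le C\ell^2$, a large $C_3$ gives $\sum_{k\le K}p_k\le e^{-\ell}$. For small $c_0$, we also have $L_K\le2\eta^{K/2}\le2e^{-4\ell}$.

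The series $(1-x)\theta_{\rm e}$ is a cell of radius $r/2$ joining $\theta_{\rm e}$ to $0$. Outside an event of probability $Ce^{-\ell}$, we therefore have
$$\Big\|F_K(0)-F_0(\theta_{\rm e})-\sum_{k<K}\Gamma_k\Big\|\le2e^{-4\ell}\sqrt m,\tag{24}$$
where the vectors $\Gamma_k\sim\mathcal N(0,v_k\mathrm{id})$ are independent of each other and of $F_0$. Their variances satisfy
$$\sum_kv_k\le\frac\kappa N\Big(1+C\eta+\frac C\eta\sum_{k\ge1}2^k(C_1\eta)^{2k}\Big)\le\frac\kappa N\Big(1+\frac\varepsilon4\Big).$$
Hence $\tau^2\ge\varepsilon/(4N)$.

*4) Conclusion.* Two Gaussian laws with covariance $\tau^2\mathrm{id}$ and means $a,b$ are within $\|a-b\|/\tau$ in total variation. By (24), the law of $\zeta(\widetilde{\boldsymbol\mu})$ is thus within $Ce^{-\ell}$ of that of
$$F_0(\theta_{\rm e})+\sqrt{(1+\varepsilon/2)\kappa/N}\;G.\tag{25}$$
By (7), this vector is Gaussian with mean $\zeta(\boldsymbol\mu_{\rm e})$ and covariance $(1+\varepsilon)\kappa(\mathcal J^*\mathcal J)^{-1}/N$. Its image under $\zeta^{-1}$ has law $\mathcal N(\boldsymbol\mu_{\rm e},(1+\varepsilon)\mathbf{CRB}_{\rm CAE}/N)$, which does not depend on the pilot. Averaging over the pilot gives a total error of $Ce^{-\ell}=C\delta/(mN)\le\delta$. This is (9).

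By (F1) and (F2), it is likely that the vector (25) is within $C\sqrt{\nu\lambda/N}\le\varepsilon/4$ of its mean in spectral norm. By (3), the whitened matrix error is then at most $\varepsilon/2$, while the whitened $\mathbf R_{\rm e}$ is at least $\mathbf I/2$. Consequently,
$$(1-\varepsilon)\mathbf R_{\rm e}\preceq\mathbf R(\widetilde{\boldsymbol\mu})\preceq(1+\varepsilon)\mathbf R_{\rm e}$$
with probability at least $1-Ce^{-\ell}$. Under the last assumption of Theorem 1, $\widehat{\boldsymbol\mu}=\widetilde{\boldsymbol\mu}$ on this event. Theorem 1 follows.

Without the second term of (7), the covariance of (25) is $(1+\varepsilon/2)\kappa\,\mathrm{id}/N$. By (2), this is $\widehat{\mathbf C}/N$ in the coordinates $\boldsymbol\mu$, which gives the first claim of Theorem 2. In the coordinates $\zeta$, the true CRB is $\kappa(\mathrm{id}-Q(\theta_{\rm e}))^{-1}$, so (23) gives the second claim.

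## APPENDIX F
## PROOF OF THEOREM 3

We may assume $N<k/2$. Draw $\Theta$ on the leading block, with Haar distributed eigenvectors and eigenvalues $\pm1/2$ in equal numbers. Let $\mathbf R_{\rm e}=\mathbf I+\Theta$, and let $Z$ be the leading block of the estimated matrix minus the identity.

For traceless $H$ and real $t$, the norm $\|H-t\mathbf R_{\rm e}\|$ is at least $|t|\sqrt m$ and at least $\|H\|-\frac32|t|\sqrt m$. It is therefore at least $\frac25\|H\|$. By (2), the CRB on the matrix $\mathbf R_{\rm e}$ is at most $C\,\mathrm{id}$.

A standard $k\times k$ Hermitian Gaussian matrix has expected spectral norm at most $C\sqrt k$. Hence (9) and (F2) imply that, with probability at least $0.9-\delta\ge0.4$,
$$|Z|\le C\sqrt{k/N},\qquad\langle Z,\Theta\rangle\ge k/4-C\sqrt{k/N}.\tag{26}$$

Let $E\subset\mathbb C^k$ be the orthogonal complement of the leading $k$-dimensional parts of the samples. Its dimension $d$ satisfies $d\ge k-N>k/2$. Let $\Theta_E$ be the traceless part, within $E$, of the compression of $\Theta$ to $E$. The difference $\Theta-\Theta_E$ is the sum of two matrices:

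* a matrix of rank at most $2N$ and spectral norm at most $1$;
* a multiple of the projector onto $E$, whose trace has modulus at most $N/2$.

Thus $|\langle Z,\Theta-\Theta_E\rangle|\le CN|Z|$.

Unitary transformations of $E$, extended by the identity, fix every sample. Conjugating $\Theta$ by one of them preserves both the likelihood and the prior. The conditional law of $\Theta$, given the samples and the estimator's randomness, is therefore invariant under these conjugations. They act irreducibly on the traceless Hermitian matrices of $E$, so
$$\mathbb E\big[\langle Z,\Theta_E\rangle^2\,\big|\,y_1,\dots,y_N,Z\big]\le\frac{\|Z\|^2\,k/4}{d^2-1}\le C|Z|^2.$$
Hence $\langle Z,\Theta\rangle\le CN|Z|$ with probability at least $0.9$. This event intersects the event (26). On the intersection, $k/4\le C\sqrt{kN}$, which gives $N\ge ck$.
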